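# Two Secure Sums Match a Trusted Aggregator for Private Quantile Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Superquantile federated learning discards the clients whose loss falls below a privately estimated quantile. Lacking a trusted aggregator, it obtains this quantile from one secure sum over $b$ bins. We ask how many clients such a filter must misclassify, and we determine the answer with its leading constant. The privacy requirement is $\tfrac12\varepsilon^2$-concentrated differential privacy that tolerates a vanishing fraction of dropouts. As $b\to\infty$ and $\varepsilon\to0$, the minimax root-mean-square error of one secure sum is $(1+o(1))\ln b/(\pi\varepsilon)$. Two secure sums reduce it to $(1+o(1))\sqrt{(\ln b)/2}\,/\varepsilon$, and no quantile mechanism does better, even with a trusted aggregator. The lower bound for one sum holds for all encoders, noise distributions and filters.

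## 1 Introduction

The $\Delta$-FL framework of Pillutla, Laguel, Malick and Harchaoui [1] trains a federated model for the clients on which it performs worst. Each iteration estimates the $(1-\theta)$-quantile of the client losses and averages the updates of the clients above it. The error of this filter is the number of clients that it places on the wrong side.

The losses are sensitive and the server is not trusted. The quantile step of [1] therefore sorts the losses into $b$ bins and collects a noisy hierarchical histogram through one call to secure summation [2]. Apart from discretization, its error is shown to be $O(\log^2 b/\varepsilon)$ clients. A trusted aggregator can achieve roughly $\sqrt{\log b}/\varepsilon$ [5].

This gap has three possible causes: the lack of trust, the use of a single sum, and the particular algorithm. We determine how much is due to each. The lack of trust costs nothing to first order. The use of a single sum costs a factor asymptotic to $\sqrt{2\ln b}/\pi$. The rest of the gap can be removed.

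### 1.1 Contributions

The table compares our results with earlier guarantees. Errors are multiplied by $\varepsilon$.

| Model | Earlier guarantees | Minimax error, this work |
|---|---|---|
| One secure sum | $O(\log^2 b)$ [1]; $O(\log^{3/2}b)$ via [3, 8] | $\sim(\ln b)/\pi$ |
| Two secure sums | as for one sum | $\sim\sqrt{(\ln b)/2}$ |
| Trusted aggregator | $\Omega(\sqrt{\log b})$ and $O(\sqrt{\log b\log\log b})$ [5] | $\sim\sqrt{(\ln b)/2}$ |

**An Optimal Algorithm for One Sum.** Tree-based analyses bound the noise at all $b$ bin edges simultaneously. We instead descend the tree and stop as soon as an estimated rank is close to the target. The accumulated noise is then a stopped martingale, up to a lower-order term, and the union bound over bins disappears.

**A Matching Lower Bound.** We prove that no one-sum protocol has a smaller leading constant. The proof assumes neither linearity nor unbiasedness, and it also covers filters that are not thresholds.

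**Two Sums Suffice.** The first sum produces a short list of candidate thresholds, and the second chooses among them. The error matches a lower bound for trusted aggregators, including the constant. Further rounds therefore give no first-order improvement.

### 1.2 Outline

Section 2 reviews related work and Section 3 states the problem. Section 4 gives the algorithms and Section 5 their guarantees. Section 6 discusses consequences and limitations. Complete proofs are in the appendix.

**Notation.** We write $\ell=\ln b$ and $\|X\|_2=(\mathbb E X^2)^{1/2}$. A random variable $X$ is sub-Gaussian with *scale* $s$ if $\mathbb E e^{zX}\le e^{z^2s^2/2}$ for all real $z$. All constants in $O(\cdot)$ are absolute.

## 2 Related Work

Hierarchical histograms [6, 7] and the square-root factorization of the prefix-sum matrix [8] release an entire cumulative distribution from one noisy sum. Their uniform error bounds under concentrated privacy are $O(\log^{3/2}b/\varepsilon)$. Our one-sum encoder places the factorization of [8] at each node of a wide tree. The decoder and its analysis are new to our knowledge.

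Huang, Liang and Yi [5] prove the trusted-aggregator bounds in the table. Their binary search can be implemented with $\log_2b$ successive sums. Noisy binary search [9] is the standard way to remove a $\log\log b$ factor, but it is also sequential. Aamand et al. [10] use it to obtain optimal adaptive protocols under local privacy. They also separate adaptive from nonadaptive local protocols and give a shuffle protocol with $\log_2b$ rounds. Another approach to central accuracy uses multiparty computation between two servers [11]. We are not aware of an earlier sharp constant in any row of the table, or of a constant number of noisy sums attaining the trusted rate.

Our lower bound for one sum builds on several known ideas. The Hilbert kernel as a witness against triangular matrices goes back to Kwapień and Pełczyński [12], and Srinivasan and Yehudayoff [13] use it to find the sharp discrepancy of greater-than. Factorization norms give lower bounds for noninteractive local protocols [14] and for unbiased mechanisms [15]. Lower bounds that exploit dropout tolerance, including by hybrid arguments, appear in [16, 17].

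The two-sum algorithm prunes a noisy tree, as in heavy-hitter search [18] and PrivTree [19]. It then counts over the resulting partition, as in [20]. Its pruning level is related to the detection threshold for a path in a noisy tree [21]. Our trusted lower bound sharpens the packing argument of [4, 5].

## 3 Problem Setup

### 3.1 Quantile Filtering

Client $i\in[n]$ holds $x_i\in[b]\cup\{\bot\}$. This is the bin containing its loss, or $\bot$ if its data has been removed. A public integer $k\ge1$ is the number of clients to discard; in $\Delta$-FL, $k=(1-\theta)n$. An input is *admissible* if at least $k$ entries differ from $\bot$.

A real threshold $q\ge0$ keeps a client in bin $x$ with weight $w_q(x)=\min\{1,\max\{0,x-q\}\}$. The discarded weight and the error are

$$
H(q)=\sum_{i:\,x_i\ne\bot}\bigl(1-w_q(x_i)\bigr),\qquad \operatorname{err}(q)=|H(q)-k| .
$$

Thus $H$ is the cumulative histogram, interpolated linearly between integers. If $H(q^\star)=k$, monotonicity in $q$ gives

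$$
\operatorname{err}(q)=\sum_{i:\,x_i\ne\bot}|w_q(x_i)-w_{q^\star}(x_i)| . \tag{1}
$$

For integer $q$, the quantile error of [1] is $\operatorname{err}(q)/n$. Fractional thresholds remove its discretization term. If an integer is required, rounding $q$ gives error at most $\min_{j\in\{0,\dots,b\}}\operatorname{err}(j)+2\operatorname{err}(q)$.

### 3.2 Secure Summation and Privacy

An *$r$-sum protocol* has a public random string $\omega$ and runs for $r$ rounds. In each round, the server uses $\omega$ and the earlier sums to announce a finite abelian group and a randomized encoder for each client. The clients encode their inputs with independent coins, and the server receives the sum of the messages. At the end it outputs $q\in[0,b]$.

Two inputs are *neighbors* if one is obtained from the other by changing one entry to $\bot$. This is the add/remove convention of [1, 3]. A protocol is *private with budget $\varepsilon$* if the server's view satisfies

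$$
D_\alpha\bigl(\mathrm{view}(x)\,\|\,\mathrm{view}(x')\bigr)\le\alpha\varepsilon^2/2 \tag{2}
$$

for all Rényi orders $\alpha>1$ and all neighbors $x,x'$. We also require (2) when the messages of any fixed set of at most $u$ clients are omitted from the sums. Write $\eta=u/n<1$. Accuracy is measured without dropouts.

Let $\mathcal R_r$ be the infimum, over private $r$-sum protocols, of the largest value of $\|\operatorname{err}(q)\|_2$ on an admissible input. Define $\mathcal R_{\rm tr}$ in the same way for a trusted aggregator, which sees $x$ and needs (2) only for its output. Then $\mathcal R_{\rm tr}\le\cdots\le\mathcal R_2\le\mathcal R_1$.

## 4 Quantile Filtering with Secure Sums

Both algorithms use the distributed discrete Gaussian mechanism [3] in the following form. Put $\zeta=(1-1/\ell)\sqrt{1-\eta}$.

**Lemma 1.** *Let $\phi$ map inputs to vectors in $\mathbb R^d$ of Euclidean norm at most $\Gamma$, with $\phi(\bot)=0$. One secure sum, private with budget $\varepsilon'$, gives the server $\sum_i\phi(x_i)+\xi$ outside an event of probability at most $n^{-2}$. The coordinates of $\xi$ are independent and sub-Gaussian with scale $\Gamma/(\zeta\varepsilon')$.*

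The exceptional event is modular wraparound. Since $\operatorname{err}\le n$, it adds $O(1)$ to the root-mean-square error. We therefore analyze the algorithms as if it never occurred.

We use a complete $K$-ary tree of depth $D=\lceil\ln b/\ln K\rceil$ on $\bar b=K^D$ bins. Bins beyond $b$ are empty, and outputs beyond $b$ are replaced by $b$, which does not change their error. A node is an interval $v=(v^-,v^+]$ with count $h(v)=H(v^+)-H(v^-)$. Unless stated otherwise,

$$
K=\lceil\exp(\ell^{1/4})\rceil,\qquad\text{so that}\qquad D=O(\ell^{3/4}),\quad \ln\bar b=\ell+O(\ell^{1/4}).
$$

### 4.1 One Secure Sum

Let $A$ be the $K\times K$ lower triangular Toeplitz matrix with first column $a_j=\binom{2j}{j}4^{-j}$, $0\le j<K$. Since $\sum_{j\ge0}a_jz^j=(1-z)^{-1/2}$, the matrix $A^2$ computes prefix sums. Since $a_j^2\le1/(\pi j)$ for $j\ge1$, every row and column of $A$ has squared norm at most

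$$
\gamma=\sum_{j<K}a_j^2\le2+\frac{\ln K}{\pi}.
$$

For an internal node $v$, let $h_v\in\mathbb R^K$ list the counts of its children.

> **Algorithm 1: Stopped descent**
>
> Set $s=\gamma\sqrt D/(\zeta\varepsilon)$ and $T=s\sqrt{2\ln(4K(D+2)^3)}$.
>
> 1. Apply Lemma 1, with $\Gamma=\sqrt{D\gamma}$ and budget $\varepsilon$, to obtain $Ah_v+\xi_v$ for all internal nodes. Set $\hat H_v=A(Ah_v+\xi_v)$ and $\hat H_v(0)=0$.
> 2. Start at the root with $y=0$.
> 3. Let $e_0<\dots<e_K$ be the edges of the children of the current node $v$. Put $y_c=y+\hat H_v(c)$. Let $c$ be the least index in $[K]$ with $y_c\ge k-T$. Apply the first rule that fits:
>    - (i) If there is no such index, return $e_K$.
>    - (ii) If $y_c\le k+T$, return $e_c$.
>    - (iii) If the children are leaves, return $e_{c-1}+(k-y_{c-1})/(y_c-y_{c-1})$.
>    - (iv) Move to child $c$, set $y=y_{c-1}$, and repeat step 3.

### 4.2 Two Secure Sums

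The second algorithm spends nearly all its budget on finding the bins that matter. Ranking them is then inexpensive.

> **Algorithm 2: Prune, then rank**
>
> Set $\varepsilon_2=\ell^{-1/8}\varepsilon$ and $\varepsilon_1=(\varepsilon^2-\varepsilon_2^2)^{1/2}$. Set
> $$\sigma=\frac{\sqrt D}{\zeta\varepsilon_1},\qquad\lambda=\sigma\bigl(1+\sqrt{2\ln K}\bigr),\qquad U=\sigma\sqrt{6KD\ln\bar b}.$$
>
> 1. Apply Lemma 1, with $\Gamma=\sqrt D$ and budget $\varepsilon_1$, to obtain $\hat h(v)=h(v)+\xi_v$ for all non-root nodes. Let $\hat H(j)$ be the sum of $\hat h$ over a fixed partition of $(0,j]$ into at most $KD$ non-root nodes.
> 2. Open the root. Recursively open a non-leaf child $v$ of an opened node if
> $$\hat h(v)\ge\lambda,\qquad\hat H(v^-)\le k+U,\qquad\hat H(v^+)\ge k-U.$$
> The unopened children of opened nodes are the *cells*. Let their edges be $0=e_0<\dots<e_{b'}=\bar b$.
> 3. Run Algorithm 1 on the clients' cell indices, with $b'$ bins, arity $2$, budget $\varepsilon_2$ and the same $\zeta$. Let its output be $q'\in[j-1,j]$, where $j\in[b']$.
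> 4. If cell $j$ is a leaf, return $e_{j-1}+q'-(j-1)$. Otherwise return $e_{j'}$, where $j'$ is an integer nearest to $q'$.

Nodes lying wholly beyond $b$ need not be transmitted. In either algorithm, a client then sends $O(b)$ ring elements of $O(\log(nb/\varepsilon))$ bits each.

## 5 Theoretical Analysis

**Assumptions.** Throughout, $0<\varepsilon\le1$ and $b$ exceeds an absolute constant. The lower bounds also assume

$$
\min\{k,\;n-k,\;u\}\ge6\ell^2/\varepsilon. \tag{3}
$$

For large cohorts, this allows the dropout fraction $\eta$ to tend to zero.

### 5.1 The Cost of One Secure Sum

**Theorem 2.**

*(a) Algorithm 1 is private with budget $\varepsilon$. On every admissible input,*

$$
\|\operatorname{err}(q)\|_2\le\frac{\ell+O(\ell^{3/4})}{\pi\varepsilon\sqrt{1-\eta}}.
$$

*(b) Under (3),*

$$
\mathcal R_1\ge\frac{\ell-O(\ln\ell)}{\pi\sqrt{e^{\varepsilon^2}-1}}.
$$

Consequently, $\mathcal R_1\sim\ell/(\pi\varepsilon)$ as $b\to\infty$ and $\varepsilon,\eta\to0$, at any relative rates consistent with (3).

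*Proof Sketch.* Algorithm 1 continues only when the current node's noise is too small to have affected the choice of child, outside a rare event. The noise therefore accumulates as a martingale with at most $D$ increments of scale $s$. This gives the main term $s\sqrt D$.

For (b), we place clients on either side of a hidden location, at approximately log-uniform distances. An accurate filter reveals how many are on the left. Boundedness of the Hilbert transform shows that moving one client across changes the view by only about $\pi\varepsilon/\ell$. Appendix A gives the details. ∎

**Remark (The histogram of $\Delta$-FL).** The stopped descent also applies to the binary hierarchical histogram of [1], whose Euclidean sensitivity is $\sqrt{\log_2b}$. For $\eta\le1/2$ and a ring large enough to avoid wraparound, Proposition 4(b) gives error $O(\ell\sqrt{\ln(2/\delta)}/\varepsilon)$ with probability $1-\delta$. Thus the optimal order can be reached without changing the form of the clients' messages.

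### 5.2 Two Secure Sums and the Trusted Aggregator

**Theorem 3.**

*(a) Algorithm 2 is private with budget $\varepsilon$. On every admissible input,*

$$
\|\operatorname{err}(q)\|_2\le\frac{\sqrt{\ell/2}+O(\ell^{3/8}\sqrt{\ln\ell})}{\varepsilon\sqrt{1-\eta}}.
$$

*(b) Under (3),*

$$
\mathcal R_{\rm tr}\ge\frac{\sqrt{\ell/2}-O(\sqrt{\ln\ell})}{\varepsilon}.
$$

Consequently, as $b\to\infty$ and $\eta\to0$ under (3), we have uniformly in $\varepsilon\le1$ and $r\ge2$

$$
\mathcal R_r\sim\mathcal R_{\rm tr}\sim\frac1\varepsilon\sqrt{\frac{\ln b}{2}}.
$$

*Proof Sketch.* A nearly empty node passes the test $\hat h(v)\ge\lambda$ with probability at most $1/K$. False discoveries therefore do not multiply from one level to the next, and the second sum has few cells to rank. The cell containing the true quantile is either a single bin or holds at most about $\lambda\approx\sqrt{2\ell}/\varepsilon$ clients. In the latter case, one of its edges has error at most about $\lambda/2$.

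Conversely, no private mechanism can locate a cluster appreciably smaller than $\sqrt{2\ell}/\varepsilon$ among $b$ positions. Appendix B gives the details. ∎

## 6 Discussion

**Effect on $\Delta$-FL.** Suppose all clients have data and $\theta n=n-k$. The normalized weights $w_{q^\star}(x_i)/(\theta n)$ attain the superquantile of the binned losses. By (1), the normalized private weights differ from them by at most $2\operatorname{err}(q)/(\theta n)$ in $\ell_1$ norm. If local updates have norm at most $G$, the aggregate changes by at most $2G\operatorname{err}(q)/(\theta n)$. With Algorithm 2, this is at most $(1+o(1))G\sqrt{2\ln b}/(\varepsilon\theta n)$ in root mean square.

**Other Filters and Ties.** Theorem 2(b) remains true if the server may output any weight function $w:[b]\to[0,1]$, with error measured as in (1). Both lower bounds also remain true if a threshold is charged only the smallest error available within its bin. Appendices A.2 and B.2 verify these variants.

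**The Role of Dropouts.** Without dropout tolerance, one secure sum can evaluate any finite function up to an arbitrarily small statistical error [22]. It can thus approximately imitate a trusted aggregator. Theorem 2 shows that tolerating only $O(\ell^2/\varepsilon)$ dropouts forces the full cost of a single sum.

**Limitations.** For fixed $\varepsilon$, the two sides of Theorem 2 differ by the factor $\sqrt{e^{\varepsilon^2}-1}/\varepsilon$. It is below $1.32$ for $\varepsilon\le1$ and below $1.011$ for $\varepsilon\le0.2$. We do not prove that the factor $(1-\eta)^{-1/2}$ is necessary. The constants refer to add/remove neighbors. The lower-order terms decay slowly, and we make no empirical claim about small values of $b$.

## 7 Conclusion

We determined the minimax error of the private quantile step in superquantile federated learning. In the high-privacy limit with a vanishing dropout fraction, one secure sum misclassifies $\ln b/(\pi\varepsilon)$ clients to first order. Two secure sums misclassify $\sqrt{(\ln b)/2}\,/\varepsilon$ clients, which is also optimal for a threshold chosen by a trusted aggregator.

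# Appendix

Appendix A proves Theorem 2 and Appendix B proves Theorem 3. Appendix C collects the standard tools and proves Lemma 1.

## A One Secure Sum

### A.1 Upper Bound

**Proposition 4.** *Suppose that $\hat H_v(c)=H(e_c)-H(e_0)+W_v(c)$ for every internal node $v$ and $c\in[K]$. Assume that each $W_v(c)$ is sub-Gaussian with scale $s$, and that the vectors $W_v$ are independent. On an admissible input, steps 2–3 of Algorithm 1 satisfy the following.*

*(a) If $T=s\sqrt{2\ln(4K(D+2)^3)}$, then $\|\operatorname{err}(q)\|_2\le s\sqrt D+5T$.*

*(b) If $T=s\sqrt{2\ln(4KD/\delta)}$, then $\operatorname{err}(q)\le s\sqrt{2D\ln(4/\delta)}+4T$ with probability at least $1-\delta$.*

*Proof.* Let $v_1,\dots,v_\tau$ be the visited nodes, where $\tau\le D$. Write $W_t=W_{v_t}$, with $W_t(0)=0$, and let $c_t$ be the index chosen at step $t<\tau$. Let $E_t=y-H(v_t^-)$ be the error in $y$ on arrival at $v_t$. Then

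$$
E_1=0,\qquad y_c=H(e_c)+E_t+W_t(c),\qquad E_{t+1}=E_t+W_t(c_t-1). \tag{4}
$$

Put $W^*=\max_{t\le\tau,\,c}|W_t(c)|$. The algorithm maintains $y\le k$, since $y_{c-1}$ either equals $y$ or is below $k-T$.

**The last step.** We claim that

$$
|H(q)+E_\tau-k|\le T+2W^*. \tag{5}
$$

Under rule (ii), this follows from (4) and $|y_c-k|\le T$.

Under rule (iii), $k$ is a convex combination of $y_{c-1}$ and $y_c$. As $H$ is linear on a leaf, $k-H(q)-E_\tau$ is the same combination of $W_\tau(c-1)$ and $W_\tau(c)$.

Under rule (i), $y_K<k$ gives $H(q)+E_\tau<k+W^*$. If $\tau=1$, admissibility gives $H(q)+E_\tau\ge k$. If $\tau>1$, the estimate of the same edge at the parent exceeded $k$, so $H(q)+E_{\tau-1}+W_{\tau-1}(c_{\tau-1})>k$. Hence $H(q)+E_\tau>k-2W^*$. This proves (5).

**The martingale.** Let $\mathcal F_t$ be generated by the noise at nodes of depth less than $t$. The event $\{\tau\ge t\}$ belongs to $\mathcal F_{t-1}$. On this event, $v_t$ and $E_t$ are $\mathcal F_{t-1}$-measurable, and so is

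$$
c_t^\circ=\min\{c\in[K]:H(e_c)+E_t\ge k\},
$$

where we take $c_t^\circ=K$ if the set is empty. The noise at depth $t-1$ is independent of $\mathcal F_{t-1}$. Therefore

$$
X=\sum_{t=1}^D\mathbf 1\{\tau\ge t\}\,W_t(c_t^\circ-1)
$$

has conditionally sub-Gaussian increments, and $X$ has scale $s\sqrt D$.

Suppose $W^*\le T$ and $t<\tau$. At step $t$ we have $y_{c_t}>k+T$, while $y_c<k-T$ for $1\le c<c_t$. By (4), $c_t=c_t^\circ$. It follows that $|X-E_\tau|\le T$, and (5) gives

$$
\operatorname{err}(q)\le|X|+4T\qquad\text{on }\{W^*\le T\}. \tag{6}
$$

**Large noise.** Conditioning on $\mathcal F_{t-1}$ at each step and applying Lemma 5 yields

$$
\mathbb P(W^*>T)\le2KDe^{-T^2/2s^2},\qquad
\mathbb E[(W^*)^2;W^*>T]\le2KD(T^2+2s^2)e^{-T^2/2s^2}.
$$

Part (b) follows from the first bound, (6), and the tail bound for $X$.

In part (a), $T^2\ge2s^2$, so the second bound is at most $T^2/(D+2)^2$. On $\{W^*>T\}$, equations (4) and (5) give $\operatorname{err}(q)\le(D+2)W^*$. Combining this with (6) by Minkowski's inequality proves (a). ∎

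*Proof of Theorem 2(a).* A client contributes one column of $A$ at each of its $D$ internal ancestors. Its vector has norm at most $\sqrt{D\gamma}$, so Lemma 1 gives privacy.

The vectors $W_v=A\xi_v$ are independent, and their coordinates have scale $\sqrt\gamma\cdot\sqrt{D\gamma}/(\zeta\varepsilon)=s$. Our choice of $K$ gives

$$
\zeta\varepsilon\,s\sqrt D=D\gamma\le\frac\ell\pi+O(\ell^{3/4}),\qquad
\zeta\varepsilon\,T=O(\ell^{1/4}\ell^{3/8}\ell^{1/8})=O(\ell^{3/4}).
$$

Proposition 4(a) completes the proof. ∎

### A.2 Lower Bound

*Proof of Theorem 2(b).* Fix a private one-sum protocol whose worst-case root-mean-square error is $\Delta$. The following notation is local to this proof:

$$
\chi=\sqrt{e^{\varepsilon^2}-1},\quad g=\lceil1/\varepsilon\rceil,\quad p=\lceil\ell^2\rceil,\quad N=gp,\quad m=\Bigl\lfloor\frac b{p+1}\Bigr\rfloor,\quad J=\Bigl\lfloor\frac m\ell\Bigr\rfloor.
$$

By (3), $2N\le\min\{k,n-k,u\}$. Mark the bins $z_y=(p+1)y$ for $y\in[m]$. Define a distribution on $[J]$ by

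$$
\nu_s=\frac{1-s/J}{s\Lambda},\qquad\Lambda=\sum_{s=1}^J\frac1s-1.
$$

Since $\ln J-1\le\Lambda\le\ln J$, we have $\ell-O(\ln\ell)\le\Lambda\le\ell$.

**The inputs.** Fix $t\in\mathcal T=\{J+1,\dots,m-J\}$. Divide the clients into three groups, whose membership does not depend on $t$.

- There are $n-2N$ *passive* clients. Of these, $k-N$ are in bin $1$ and the rest are in bin $b$.
- There are $N$ *ruler* clients, with $g$ in each of the bins $z_t+1,\dots,z_t+p$.
- There are $N$ *probes*. A left probe is in bin $z_{t-S}$ and a right probe is in bin $z_{t+S}$. Each probe uses an independent $S\sim\nu$.

Suppose exactly $j$ probes are on the left, and at most one probe is replaced by $\bot$. The input is admissible, and $k-N+j$ clients lie below the ruler. The exact filter therefore keeps total weight $j$ on the ruler. Let $\hat j$ be the weight that the protocol's filter keeps on the ruler. By (1),

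$$
\|\hat j-j\|_2\le\Delta. \tag{7}
$$

Let $\mu_{t,i}=\mathbb E\hat j$ when probes $1,\dots,i$ are on the left and the others are on the right. Then (7) gives

$$
\mu_{t,N}-\mu_{t,0}\ge N-2\Delta. \tag{8}
$$

**Moving one probe.** Fix $i\in[N]$. Let $Y$ consist of $\omega$ and the sum of the messages of the passive clients and probe $i$. Denote its law by $P_y$ when probe $i$ is in bin $z_y$, and by $P_\bot$ when it holds $\bot$. These laws do not depend on $t$.

The variable $Y$ is the server's view after $2N-1\le u$ dropouts. Condition (2) with $\alpha=2$ shows that

$$
f_y=\frac{dP_y}{dP_\bot}-1\qquad\text{satisfies}\qquad\|f_y\|_{L^2(P_\bot)}\le\chi.
$$

Starting from $Y$, add the messages of the ruler, of probes $1,\dots,i-1$ on the left, and of probes $i+1,\dots,N$ on the right. Then run the server. Let $G_t(Y)$ be the conditional expectation of $\hat j-(i-1)$ in this experiment.

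Messages are independent given $\omega$, so the function $G_t$ is the same for every input of probe $i$. Jensen's inequality and (7), applied with probe $i$ holding $\bot$, give $\|G_t\|_{L^2(P_\bot)}\le\Delta$. Hence

$$
\mu_{t,i}-\mu_{t,i-1}
=\Bigl\langle G_t,\sum_s\nu_s(f_{t-s}-f_{t+s})\Bigr\rangle_{L^2(P_\bot)}
\le\Delta\,\Bigl\|\sum_s\nu_s(f_{t-s}-f_{t+s})\Bigr\|_{L^2(P_\bot)}.
$$

**Averaging over the location.** Put $f_y=0$ for $y\notin[m]$. Cauchy–Schwarz, Lemma 6 and $|\mathcal T|\ge(1-2/\ell)m$ yield

$$
\frac1{|\mathcal T|}\sum_{t\in\mathcal T}(\mu_{t,i}-\mu_{t,i-1})\le\beta\Delta,
\qquad\beta=\frac{\pi\chi}{\Lambda\sqrt{1-2/\ell}}.
$$

Summing over $i$ and using (8), we obtain $N-2\Delta\le N\beta\Delta$. Thus

$$
\Delta\ge\frac1{\beta+2/N}\ge\frac1\beta-\frac2{N\beta^2}.
$$

The first term is $(\ell-O(\ln\ell))/(\pi\chi)$. The second is at most $1/\chi$, because $N\ge\ell^2/\chi$ and $\beta\ge\pi\chi/\ell$. This proves the bound. ∎

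The output entered the proof only through (7), which also holds for an arbitrary weight function. If a threshold is charged only the best error within its bin, (7) holds with $\Delta+g$ in place of $\Delta$. Since $g\le3/\chi$, the conclusion is unchanged.

## B Two Secure Sums

### B.1 Upper Bound

*Proof of Theorem 3(a).* Each client contributes to $D$ non-root counts. Privacy follows from Lemma 1 and composition (Lemma 7), since $\varepsilon_1^2+\varepsilon_2^2=\varepsilon^2$.

Let $V=\max_j|\hat H(j)-H(j)|$. Each difference has scale $\sigma\sqrt{KD}$, and the difference at $j=0$ is zero. Lemma 5 and $KD\le\bar b$ give

$$
\mathbb P(V>U)\le2\bar b^{-2},\qquad\mathbb E(V-U)_+^2\le4KD\sigma^2\bar b^{-2}\le\sigma^2. \tag{9}
$$

**Error decomposition.** Let $H'$ be the interpolated cumulative histogram of the cell indices, so that $H'(j)=H(e_j)$. Let $\mathcal C$ contain all cell edges and all real points of cells that are leaves. Put $d^*=\min_{z\in\mathcal C}|H(z)-k|$.

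The output $q$ minimizes $|H(z)-H'(q')|$ over $z\in\mathcal C$. Indeed, this quantity is zero at $q$ if cell $j$ is a leaf. Otherwise the cell contains no candidate in its interior, and step 4 chooses the edge nearer in rank. The triangle inequality now gives

$$
\operatorname{err}(q)\le d^*+2|H'(q')-k|. \tag{10}
$$

**Some candidate is accurate.** Consider the first bin $j^*$ with $H(j^*)\ge k$. Let $v_1^*,\dots,v_D^*$ be the non-root nodes containing it. These nodes are deterministic. One of them, say $v$, is a cell, and $H(v^-)\le k\le H(v^+)$. At least one of the following cases applies.

- If $v$ is a leaf, then $d^*=0$.
- If $\hat h(v)<\lambda$, then $d^*\le h(v)/2\le(\lambda+|\xi_v|)/2$.
- If $\hat H(v^-)>k+U$, then $d^*\le k-H(v^-)\le V-U$.
- If $\hat H(v^+)<k-U$, then $d^*\le H(v^+)-k\le V-U$.

Consequently,

$$
d^*\le\frac\lambda2+\frac12\max_{t\le D}|\xi_{v_t^*}|+(V-U)_+.
$$

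Lemma 5 with $a=\sigma\sqrt{2\ln(2D)}$ bounds the root mean square of the maximum by $a+\sqrt2\,\sigma$. Together with (9), this gives

$$
\|d^*\|_2\le\sigma\sqrt{\frac{\ln K}2}+O\bigl(\sigma\sqrt{\ln D}\bigr)
=\frac{\sqrt{\ell/2}+O(\ell^{3/8}\sqrt{\ln\ell})}{\zeta\varepsilon}. \tag{11}
$$

Here we used $D\ln K=\ell+O(\ell^{1/4})$ and $\varepsilon/\varepsilon_1=1+O(\ell^{-1/4})$.

**There are few cells.** Call a node *heavy* if $h(v)>\sigma$ and its rank interval $[H(v^-),H(v^+)]$ meets $[k-2U,k+2U]$. Rank intervals at a given depth have disjoint interiors. Each depth therefore has at most $Q=4U/\sigma+2$ heavy nodes.

Let $O_0$ contain only the root. For $t\ge1$, let $O_t$ contain the heavy nodes of depth $t$, together with every child $v$ of a node in $O_{t-1}$ for which $\xi_v\ge\lambda-\sigma$. This last event has probability at most $1/K$ and is independent of $O_{t-1}$. Thus

$$
\mathbb E|O_t|\le Q+\mathbb E|O_{t-1}|,\qquad\text{and so}\qquad\sum_{t<D}\mathbb E|O_t|\le D^2Q.
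$$

On $\{V\le U\}$, the rank interval of every opened non-root node meets $[k-2U,k+2U]$. Such a node is either heavy or has $h(v)\le\sigma$, in which case $\xi_v\ge\lambda-\sigma$. By induction, every opened node of depth $t$ belongs to $O_t$.

Each opened node contributes at most $K$ cells, and always $b'\le\bar b$. By (9), $\mathbb Eb'\le KD^2Q+1$. The function $z\mapsto\ln^2(e+z)$ is concave for $z\ge0$, so

$$
\|\ln b'\|_2\le\ln(e+\mathbb Eb')=O(\ell^{1/4}).
$$

**The second sum.** Condition on the first sum. Proposition 4(a), with arity $2$, bounds the conditional root mean square of $H'(q')-k$ by $O(\ln b')/(\zeta\varepsilon_2)$. Therefore

$$
\|H'(q')-k\|_2=\frac{O(\ell^{1/4})}{\zeta\varepsilon_2}=\frac{O(\ell^{3/8})}{\zeta\varepsilon}.
$$

Substituting this bound and (11) into (10) proves the claim. ∎

### B.2 Lower Bound

*Proof of Theorem 3(b).* Put

$$
\ell'=\ln(b-2),\qquad g=\Bigl\lfloor\frac{\sqrt{\ell'}-\sqrt{\ln\ell}}{\sqrt2\,\varepsilon}\Bigr\rfloor,\qquad\rho=2g^2\varepsilon^2.
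$$

For $2\le j\le b-1$, place $k-g$ clients in bin $1$, a fixed set of $2g$ clients in bin $j$, and the rest in bin $b$. This is possible by (3). Let $P_j$ be the output law of a private mechanism on this input. Outside the event $E_j=\{\lceil q\rceil=j\}$, the error is at least $g$. The same is true of the best error within the bin of $q$.

Let $P_\bot$ be the output law when the $2g$ clients hold $\bot$. It does not depend on $j$. The events $E_j$ are disjoint, so some $j$ satisfies $P_\bot(E_j)\le e^{-\ell'}$.

Group privacy (Lemma 7) gives $D_\alpha(P_j\|P_\bot)\le\alpha\rho$. Hölder's inequality with $\alpha=\sqrt{\ell'/\rho}>1$ yields

$$
P_j(E_j)\le\bigl(e^{\alpha\rho}P_\bot(E_j)\bigr)^{1-1/\alpha}
\le\exp\bigl(-(\sqrt{\ell'}-\sqrt\rho)^2\bigr)\le\frac1\ell.
$$

Hence $\|\operatorname{err}(q)\|_2\ge g\sqrt{1-1/\ell}$, which gives the stated bound. ∎

## C Useful Results

**Lemma 5.** *Let $X_1,\dots,X_m$ be sub-Gaussian with scale $s$, and let $X^*=\max_i|X_i|$. For $a\ge0$,*

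$$
\mathbb P(X^*>a)\le2me^{-a^2/2s^2},\qquad
\mathbb E(X^*-a)_+^2\le4ms^2e^{-a^2/2s^2},
$$

$$
\mathbb E[X_1^2;|X_1|>a]\le2(a^2+2s^2)e^{-a^2/2s^2}.
$$

*Proof.* The first inequality is the Chernoff bound with a union bound. The other two follow by integrating tails, using $(a+z)^2\ge a^2+z^2$ for $z\ge0$ in the second. ∎

The next lemma is a form of Hilbert's inequality.

**Lemma 6.** *Let $\nu$ and $\Lambda$ be as in Appendix A.2. For every finitely supported sequence $(f_y)_{y\in\mathbb Z}$ in a Hilbert space,*

$$
\sum_{t\in\mathbb Z}\Bigl\|\sum_{s=1}^J\nu_s(f_{t-s}-f_{t+s})\Bigr\|^2\le\frac{\pi^2}{\Lambda^2}\sum_y\|f_y\|^2.
$$

*Proof.* The convolution has a Fourier multiplier of modulus

$$
\frac2\Lambda\Bigl|\sum_{s=1}^J\Bigl(1-\frac sJ\Bigr)\frac{\sin(s\vartheta)}s\Bigr|.
$$

The sum is a Fejér mean of the function $(\pi-\vartheta)/2$ on $(0,2\pi)$. The Fejér kernel is a probability density, so the sum has modulus at most $\pi/2$. Apply Parseval's identity in each coordinate of an orthonormal basis. ∎

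**Lemma 7 (Known privacy facts).**

*(a) [4] Under (2), squared budgets add under adaptive composition. Inputs joined by a path of $m$ neighbor steps satisfy (2) with $m\varepsilon$ in place of $\varepsilon$.*

*(b) [23] The discrete Gaussian $\mathcal N_{\mathbb Z}(0,\sigma_0^2)$ is sub-Gaussian with scale $\sigma_0$.*

*(c) [3] Let $\sigma_0\ge1/2$. Add $n'$ independent copies of $\mathcal N_{\mathbb Z}(0,\sigma_0^2I_d)$ to a $\mathbb Z^d$-valued query of Euclidean sensitivity $S$. The result satisfies (2) with squared budget at most*

$$
\frac{S^2}{n'\sigma_0^2}+20\,n'd\,e^{-\pi^2\sigma_0^2}.
$$

*Proof of Lemma 1.* Put $\sigma=\Gamma/(\zeta\varepsilon')$ and $\sigma'=(1-1/(2\ell))\sigma$. For a large scaling factor $c$, each client rounds the coordinates of $c\phi(x_i)$ to adjacent integers, independently and without bias. It adds discrete Gaussian noise with $\sigma_0=c\sigma'/\sqrt n$ and reduces modulo $M$.

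Condition on the rounding coins. The sensitivity is then at most $c\Gamma+\sqrt d$, and at least $(1-\eta)n$ clients contribute noise. By Lemma 7(c), the squared budget is at most

$$
\frac{(\Gamma+\sqrt d/c)^2}{(1-\eta)\sigma'^2}+20\,nd\,e^{-\pi^2c^2\sigma'^2/n}.
$$

As $c\to\infty$, this tends to $\varepsilon'^2(1-1/\ell)^2/(1-1/(2\ell))^2<\varepsilon'^2$. Averaging over the rounding coins preserves (2), because $\exp((\alpha-1)D_\alpha)$ is jointly convex. Reduction modulo $M$ is post-processing.

Before that reduction, the sum divided by $c$ equals $\sum_i\phi(x_i)+\xi$, with independent noise coordinates. Lemma 7(b) and Hoeffding's lemma bound their squared scale by $\sigma'^2+n/(4c^2)$. This is at most $\sigma^2$ for large $c$.

Finally, take $M>2c\bigl(n\Gamma+\sigma\sqrt{2\ln(2dn^2)}\bigr)$. By Lemma 5, the centered residues recover the integer sum with probability at least $1-n^{-2}$. In our applications, $c$ and $M$ can be chosen polynomial in $n$, $b$ and $1/\varepsilon$. ∎
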